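\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\States}{\mathsf{States}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\qrej}{q_{\mathrm{rej}}}
\newcommand{\gA}{\mathsf{A}}
\newcommand{\gB}{\mathsf{B}}
\newcommand{\gD}{\mathsf{D}}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Undecidability of Constrained Equilibria under Imprecise Deviations
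in Terminal-Reward Concurrent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouyer, Markey and Stan introduced equilibria under $\epsilon$-imprecise
deviations as a way around the undecidability of Nash equilibria in
terminal-reward concurrent games. They gave an algorithm that looks for a
\emph{stationary} such equilibrium with prescribed payoffs. We prove that the
restriction to stationary strategies cannot be lifted for any $\epsilon<1$.
For each such $\epsilon$ we build a two-player stochastic game, with two
actions and rewards in $\{0,1\}$, in which no algorithm separates the payoffs
of pure finite-memory Nash equilibria from the vectors that are the payoff of
no equilibrium under $\epsilon$-imprecise deviations. As in the original
model, the players of this game observe states but not actions. With six
players, the result also holds for visible actions. Finally, with six players
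(fourteen for visible actions), the best equilibrium payoff of a player
cannot be approximated within any constant below $(1-\epsilon)/2$.
\end{abstract}

\section{Introduction}

Concurrent games on graphs model systems whose components act simultaneously
and pursue their own goals. The stable behaviours of such a system are
usually described by Nash equilibria~\cite{nash50}. Since a game may have
both good and bad equilibria, the basic verification question is
\emph{constrained existence}: is there an equilibrium whose payoffs lie in
given intervals? For Nash equilibria this question is undecidable, even when
rewards are only paid in terminal states~\cite{UW11,BMS14}.

Bouyer, Markey and Stan~\cite{BMS16} therefore proposed to weaken the
deviating player. In an \emph{equilibrium under $\epsilon$-imprecise
deviations}, a deviation only counts if it stays profitable however its
probabilities are perturbed by at most~$\epsilon$. They proved that these
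equilibria always exist. For non-negative rewards and boundedly many actions,
they also decided constrained existence in polynomial space, but only among
stationary profiles. Good equilibria often need memory, and the stationary
problem is decidable for Nash equilibria too~\cite{UW11}. So the question
remains whether imprecision makes the general problem decidable. One might
expect this at least for large~$\epsilon$: with two actions and
$\epsilon=0.99$, the deviating player controls only one move in a hundred,
and an adversary plays the others for her.

In this paper, we answer negatively for every $\epsilon<1$. We build one
stochastic game and a computable sequence of payoff vectors for which no
algorithm distinguishes the following cases (Theorem~\ref{thm:main}):
\begin{itemize}
\item the vector is the payoff of a pure finite-memory Nash equilibrium;
\item the vector is the payoff of no equilibrium under $\epsilon$-imprecise
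  deviations.
\end{itemize}
Hence \emph{every} solution concept between these two has an undecidable
constrained existence problem. The game depends on~$\epsilon$. It has two
players, two actions and rewards in $\{0,1\}$, and it terminates almost
surely under all profiles. For such games neither parameter can be improved:
with $\epsilon=1$ every profile is an equilibrium, and with one player the
problem is decidable.

This theorem uses exact payoff constraints and, as in~\cite{BMS16}, invisible
actions. More players remove both restrictions. With six players the result
holds for visible actions (Theorem~\ref{thm:visible}). With six players for
invisible actions, or fourteen for visible ones, one cannot tell whether a
given player wins almost surely in some Nash equilibrium, or wins with
probability at most $\epsilon$ in every equilibrium under
$\epsilon$-imprecise deviations (Theorem~\ref{thm:approx}).

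To prove these results we simulate a two-counter machine. For Nash
equilibria, it suffices that each error in the simulation offers some player
a gain. Under imprecision this is not enough. A player may be pushed into the
errors that harm her, and these can mask the errors that benefit her
(Example~\ref{ex:mask}). We therefore arrange that the first error has a known
sign and outweighs all later ones. Counters are encoded by powers of two, and
the prescribed payoff acts as a budget from which the codes are paid. A code
that is too large exceeds the budget. A code that is too small postpones a
constant fraction of the budget, and a deviation that prolongs the play
profits from this. With only two players, one payoff must carry both
counters, and the other must both limit the second code and deter
randomization. Strategies are then only approximately pure, and much of the
proof goes into controlling this approximation.

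\smallskip\noindent
\textbf{Related work.}
Ummels and Wojtczak~\cite{UW11} proved constrained existence of Nash
equilibria undecidable in turn-based stochastic games with ten players.
Bouyer, Markey and Stan~\cite{BMS14} did so for deterministic concurrent games
with three players and invisible actions. Both results concern exact
deviations, and we know of no earlier undecidability result for imprecise
ones. Our games, unlike theirs, use both chance and concurrency.

We borrow three ideas. Encoding a counter by an exponentially small
probability, generated in a side loop, comes from~\cite{BBFK06,UW11}. Using an
invisible action to compare two subgames comes from~\cite{BMS14}. Letting two
players watch alternate steps of a counter, as we do in
Section~\ref{sec:visible}, comes from~\cite{UW11}.

The other usual relaxation is the $\epsilon$-Nash equilibrium, where
deviations may gain at most~$\epsilon$. For stopping games with visible
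actions, Brice, Henzinger and Thejaswini~\cite[Theorem~12]{BHT26} distinguish
in exponential time the games that have a Nash equilibrium within given
payoff bounds from those that have no $\epsilon$-Nash equilibrium within the
bounds widened by~$\epsilon$. By Theorem~\ref{thm:approx}, the same problem
for $\epsilon$-imprecise deviations is undecidable for every fixed
$\epsilon<1/2$. For stationary Nash and $\epsilon$-Nash equilibria,
see~\cite{HS20,ABCT25}.

\section{Definitions}

We work in the model of~\cite{BMS16}, which this section recalls.

\subsection{Concurrent games and strategies}

\begin{definition}
A \emph{game} consists of finite sets $\States$, $\Agt$ and $\Act$ of states,
players and actions, non-empty sets $\Allow_i(s)\subseteq\Act$ of actions
available to player~$i$ in state~$s$, and a transition function $\Tab$ that
maps a state and a \emph{move} (one action per player) to a distribution over
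states. Absorbing states are called \emph{final}, and each carries a reward
for every player. The reward $\phi_i$ of a play is that of the final state it
reaches, or $0$ if there is none. All numbers are rational.
\end{definition}

A \emph{history} is a finite non-empty sequence of states. A \emph{strategy}
of player~$i$ maps each history to a distribution over her actions available
in its last state. It is \emph{pure} if it never randomizes,
\emph{finite-memory} if it is computed by a finite automaton reading the
history, and \emph{stationary} if it depends only on the last state. Actions
are thus invisible. In the variant with \emph{visible actions}, used only in
Section~\ref{sec:ext}, histories also record the moves.

Given a profile $\sigma=(\sigma_i)_{i\in\Agt}$, we write
$\Esp^\sigma(\phi_i\mid h)$ for the expected reward of player~$i$ when the
play starts with~$h$ and continues according to~$\sigma$. Every game comes
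with an initial state~$s_0$, and the \emph{payoff} of $\sigma$ is the vector
$(\Esp^\sigma(\phi_i\mid s_0))_{i\in\Agt}$. A game is \emph{stopping} if a
final state is reached almost surely under every profile. We call a game
\emph{simple} if it is stopping, has two actions, and has rewards
in~$\{0,1\}$. A player \emph{wins} a play of a simple game if her reward
is~$1$.

\subsection{Equilibria under imprecise deviations}

The distance between two strategies is
$d(\sigma_i,\sigma'_i)=\sup_h\max_a|\sigma_i(h)(a)-\sigma'_i(h)(a)|$. We write
$\sigma[i/\sigma'_i]$ for $\sigma$ with $\sigma_i$ replaced by $\sigma'_i$.

\begin{definition}[\cite{BMS16}]
A profile $\sigma$ is an \emph{equilibrium under $\epsilon$-imprecise
deviations} if for every player~$i$ and every strategy $\sigma'_i$ there is a
strategy $\sigma''_i$ with
\[
d(\sigma'_i,\sigma''_i)\le\epsilon
\quad\text{and}\quad
\Esp^{\sigma[i/\sigma''_i]}(\phi_i\mid s_0)\le\Esp^\sigma(\phi_i\mid s_0).
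\]
\end{definition}

For $\epsilon=0$ these are the Nash equilibria. The set of equilibria grows
with~$\epsilon$, and contains all profiles when $\epsilon=1$.

\begin{theorem}[\cite{BMS16}]\label{thm:bms}
For $\epsilon>0$, every game has an equilibrium under $\epsilon$-imprecise
deviations. For games with non-negative rewards and a bounded number of
actions, one can decide in $\mathsf{PSPACE}$ whether there is a stationary
such equilibrium with payoffs in given intervals.
\end{theorem}

\begin{example}\label{ex:mask}
A fair coin sends a single player to one of two states. In both she may
\emph{pass} and receive~$1/2$. She may also \emph{check}, which pays $1$ in
the first state and $0$ in the second. Checking with probabilities $p_1$ and
$p_2$ yields $1/2+(p_1-p_2)/4$. Always passing is far from being a Nash
equilibrium. Yet it is an equilibrium under $\epsilon$-imprecise deviations
as soon as $\epsilon\ge1/2$, since any deviation can be perturbed into
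$p_1=p_2=1/2$. The loss in the second state masks the gain in the first.
\end{example}

\subsection{Running rewards}\label{sec:running}

We describe our games in the following form. For each non-final state and
each move, we give probabilities of moving to non-final states, of total mass
at most~$1/2$, and a vector $r$ of \emph{running rewards}. With the remaining
probability $\mu\ge1/2$ the game stops. A player's payoff is the expected sum
of her running rewards.

Such a description yields a game with rewards in $\{0,1\}$. First send the
mass $\mu$ to a new final state with reward vector~$r/\mu$; this preserves the
expected payoffs from all non-final histories. Then map all rewards into
$[0,1]$ by an increasing affine function. Finally replace each final state by
a lottery, with the same mean, over final states with rewards in~$\{0,1\}$.
As the game is stopping, all payoffs undergo the same affine function, so the
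equilibria are unchanged for every~$\epsilon$.

\section{Undecidability of equilibria under imprecise deviations}

We use deterministic two-counter machines with an initial state $q_0$ and two
halting states $\qacc$ and~$\qrej$. Every other state has either one outgoing
transition, labelled by an update $c_k\mathrel{+}=d$ with $d=\pm1$, or two,
labelled by the tests $c_k=0$ and $c_k>0$. On input $m\in\mathbb N$, the run
starts in $q_0$ with $(c_1,c_2)=(m,0)$. We may assume that such a run never
decrements a zero counter, and that both counters are zero if it halts.

Two-counter machines simulate Turing machines on computably encoded
inputs~\cite{minsky67}, and there are disjoint recursively enumerable sets
that no decidable set separates~\cite{rogers67}. We can therefore fix a
machine $\calM$, with sets $\Acc$ and $\Rej$ of accepted and rejected inputs,
such that no decidable set contains $\Acc$ and avoids~$\Rej$. This section
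establishes our main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in[0,1)$, there are a simple two-player game $\calG$, with
invisible actions, and a computable sequence $(v_m)_{m\in\mathbb N}$ of
rational vectors such that:
\begin{enumerate}
\item every $v_m$ is the payoff of some pure profile;
\item if $m\in\Acc$, then some pure finite-memory Nash equilibrium has
  payoff~$v_m$;
\item if $m\in\Rej$, then no equilibrium under $\epsilon$-imprecise
  deviations has payoff~$v_m$.
\end{enumerate}
\end{theorem}

The first item shows that the difficulty lies in the incentives, since the
payoff constraint alone can always be met.

By increasing $\epsilon$ we may assume that it is rational. For the rest of
the paper we set
\[
\kappa=1-\epsilon,\qquad \gamma=\frac18,\qquad \theta=\frac{\kappa}{1024},
\qquad \eta=\frac\kappa8,\qquad L=\frac{16}\kappa,\qquad K=256L .
\]
Note that $20\theta+1/L\le\eta$.

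\subsection{The game}\label{sec:game}

The \emph{code} of a valuation $(c_1,c_2)$ is the pair
$(a,b)=(2^{-c_1},\gamma2^{-c_1-c_2})$. In particular $b\le\gamma a$.

The non-final states of $\calG$ are the states of $\calM$ (\emph{control
states}), its transitions (\emph{transition states}), and six \emph{gadget
states}. The initial state is~$q_0$. Some moves are \emph{faults}, and a fault
adds $-K$ to the running reward of Player~2.

Gadget states and non-halting control states are \emph{selection states}.
They have one or two \emph{options}. Both players name an option, the option
of Player~2 is executed, and the move is a fault if the two differ.

\paragraph{Gadget states.}
The options are listed below. ``Go to $g$'' means moving to $g$ with
probability~$1/2$; in all other cases the game stops. ``Emit
$(\alpha,\beta)$'' gives running reward $16(\alpha+\beta)$ to Player~1 and
$-16\beta$ to Player~2.
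\[
\begin{array}{c|l|l}
\text{state}&\text{options}&\text{outputs}\\\hline
\gA   &\text{go to }\gA\ \mid\ \text{emit }(1,0) &(2^{-i},0)\\
\gB   &\text{go to }\gB\ \mid\ \text{emit }(0,\gamma)&(0,\gamma2^{-j})\\
\gA_0 &\text{emit }(1,0)&(1,0)\\
\gA_+ &\text{go to }\gA&(2^{-i-1},0)\\
\gD_0 &\text{go to }\gD_0\ \mid\ \text{emit }(1,\gamma)&(2^{-i},\gamma2^{-i})\\
\gD_+ &\text{go to }\gD_+\ \mid\ \text{emit }(1,0)\text{ and go to }\gB
      &(2^{-i},\gamma2^{-i-j-1})
\end{array}
\]
An \emph{output} of a gadget is the expected sum of the pairs emitted from it
under a pure strategy of Player~2. The last column lists all outputs, with
$i,j\in\mathbb N\cup\{\infty\}$ and $2^{-\infty}=0$.

\paragraph{Control states.}
The options of a non-halting control state are its outgoing transitions.
Option $\tau$ moves to the transition state $\tau$ with probability~$1/2$. In
$\qacc$ and $\qrej$ the game stops with running rewards $(1+\gamma,-\gamma)$.
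In $\qrej$, Player~1 moreover chooses between \emph{pass} and \emph{check}.
Checking is a fault, and gives her an extra reward of~$1/2$.

\paragraph{Transition states.}
Each transition $\tau$ has one or two gadgets, and two \emph{ratios}
$\rho_\tau,\rho'_\tau\le2\theta$:
\[
\begin{array}{c|cccccc}
\text{label}&c_1\mathrel{+}=d&c_2\mathrel{+}=d&c_1=0&c_1>0&c_2=0&c_2>0\\\hline
\text{gadgets}&\gA,\gB&\gA,\gB&\gA_0,\gB&\gA_+,\gB&\gD_0&\gD_+\\
\rho_\tau &\theta2^{-d}&\theta&\theta&\theta&\theta&\theta\\
\rho'_\tau&\theta2^{-d}&\theta2^{-d}&\theta&\theta&\theta&\theta
\end{array}
\]
For a gadget $g$ of $\tau$, let $\rho_g=\rho'_\tau$ if $g=\gB$, and
$\rho_g=\rho_\tau$ otherwise. In state $\tau$ only Player~1 has a choice: she
may \emph{pass} ($z=1$) or \emph{check} ($z=2$). Checking is a fault. The game
moves to the target $q'$ of $\tau$ with probability $2z\theta$, and to each
gadget $g$ of $\tau$ with probability $(1-z\rho_g)/8$; see
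Fig.~\ref{fig:round}.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=latex,st/.style={draw,circle,minimum size=8mm}]
\node[st] (q) at (0,0) {$q$};
\node[st] (t) at (3,0) {$\tau$};
\node[st] (r) at (7,0) {$q'$};
\node[st] (A) at (1.6,-1.9) {$\gA$};
\node[st] (B) at (4.4,-1.9) {$\gB$};
\draw[->] (q) -- node[above] {$1/2$} (t);
\draw[->] (t) -- node[above] {$2z\theta$} (r);
\draw[->] (t) -- node[left=2pt] {$(1-z\rho_\tau)/8$} (A);
\draw[->] (t) -- node[right=2pt] {$(1-z\rho'_\tau)/8$} (B);
\end{tikzpicture}
\caption{One round of $\calG$, for an update $\tau$. Player~1 chooses
$z\in\{1,2\}$. Missing probabilities lead to final states.}
\label{fig:round}
\end{figure}

\medskip
An \emph{output of $\tau$} is a sum of one output of each of its gadgets. The
next lemma is read off the two tables.

\begin{lemma}\label{lem:code}
Let $\tau$ be a transition.
\begin{enumerate}
\item If $(\alpha,\beta)$ is an output of $\tau$, then each of $\alpha$ and
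  $\beta/\gamma$ is zero or an integer power of two.
\item The code of a valuation is an output of $\tau$ if, and only if, $\tau$
  is an update or the valuation satisfies the test of~$\tau$.
\item If $\tau$ leads from a valuation with code $(a,b)$ to one with code
  $(a',b')$, then $\theta a'=\rho_\tau a$ and $\theta b'=\rho'_\tau b$.
\end{enumerate}
\end{lemma}

A \emph{control history} is one that ends in a control state. Let $h$ be a
non-halting control history, let $\tau$ be an outgoing transition with target
$q'$, and let $h'=h\tau q'$. Fix any profile, and let $U(\cdot)$ be the payoff
of Player~1 from a history. If she checks at $h\tau$ with probability~$p$,
then
\begin{equation}\label{eq:round}
\tfrac12U(h\tau)=\tilde\alpha+\tilde\beta+
(1+p)\bigl(\theta U(h')-\rho_\tau\tilde\alpha-\rho'_\tau\tilde\beta\bigr).
\end{equation}
Here $(\tilde\alpha,\tilde\beta)$ is the sum, over the gadgets $g$ of~$\tau$,
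of the expected pair emitted from~$h\tau g$. It depends only on the strategy
of Player~2, and satisfies $\tilde\alpha\le1$ and $\tilde\beta\le\gamma$. The
supremum $S$ of $U$ over control histories is finite, and
$S\le\max(3/2+\gamma,\,1+\gamma+2\theta S)$. Hence, under every profile,
\begin{equation}\label{eq:bound}
0\le U\le2\ \text{ in control states},\qquad
0\le U\le4\ \text{ in transition states}.
\end{equation}

For an input $m$, let $(a_0,b_0)$ be the code of $(m,0)$. We define
\[
v_m=(a_0+b_0,\,-b_0),
\]
up to the affine function of Section~\ref{sec:running}.

\subsection{The honest profile}

In the \emph{honest profile} for input~$m$, both players name the successive
transitions of the run of $\calM$ on~$m$, and Player~1 always passes. In the
gadgets of a transition of the run, both name the options whose total output
is the code of the valuation before that transition. This is possible by
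Lemma~\ref{lem:code}. A non-final history is \emph{honest} if it has positive
probability under these rules. At all other histories the players use fixed
actions.

\begin{proposition}\label{prop:honest}
The honest profile has payoff $v_m$. If $m\in\Acc$, it is a pure finite-memory
Nash equilibrium.
\end{proposition}

\begin{proof}
Consider an honest control history at which the valuation has code $(a,b)$.
If it is halting, the payoff from it is $(1+\gamma,-\gamma)=(a+b,-b)$.
Otherwise the payoff is
\[
\bigl((1-\rho_\tau)a+(1-\rho'_\tau)b,\ -(1-\rho'_\tau)b\bigr)
\]
plus $\theta$ times the payoff from the next honest control history. By
Lemma~\ref{lem:code}, the difference between the payoff and $(a+b,-b)$ is then
$\theta$ times the corresponding difference at the next one. These
differences are bounded, so they all vanish.

Let $m\in\Acc$. There are finitely many honest histories, so finite memory
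suffices. Whatever Player~1 does, the history stays honest until the game
stops: her actions in selection states affect neither the next non-final
state nor her reward, and pass and check have the same non-final successors.
By backward induction along the run, each of her strategies earns $a+b$ from
each honest control history, because the bracket in~\eqref{eq:round} is zero.
So she cannot gain.

From an honest selection history, Player~2 gets at least $-16\gamma=-2$ by
conforming. If she departs from the profile for the first time there, she
commits a fault. All her running rewards are non-positive, so she then gets
at most~$-K<-2$. Hence she cannot gain either.
\end{proof}

\subsection{Rounding a mixed profile}

Until the end of the proof of Theorem~\ref{thm:main}, we fix $m\in\Rej$ and an
arbitrary profile $\sigma$ with payoff~$v_m$. Let $\sigma'_1$ be a pure
stationary strategy that always checks, and let $\sigma''_1$ be any strategy
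with $d(\sigma'_1,\sigma''_1)\le\epsilon$. Then $\sigma''_1$ checks with
probability at least $\kappa$ wherever checking is possible. For a non-final
history $h$, put
\[
X(h)=\Esp^\sigma(\phi_1\mid h),\qquad
C(h)=-\Esp^\sigma(\phi_2\mid h),\qquad
V(h)=\Esp^{\sigma[1/\sigma''_1]}(\phi_1\mid h).
\]
Our goal is to show that $V(q_0)>X(q_0)$.

Let $F(h)$ be the expected number of faults from $h$ under~$\sigma$. The
expected number of remaining steps is at most~$2$. Apart from faults,
Player~2 never loses more than Player~1 gains. Therefore
\begin{equation}\label{eq:cost}
F\le2\qquad\text{and}\qquad KF\le C\le X+KF .
\end{equation}

We first show that the deviation never loses much.

\begin{lemma}\label{lem:crude}
For every control history $h$, we have $V(h)\ge(1-4\theta)X(h)-C(h)/L$. If
$h$ is halting, then $V(h)\ge X(h)-C(h)/L$.
\end{lemma}

\begin{proof}
Let $X^\circ(h)$ be the payoff of Player~1 against $\sigma_2$ when she always
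passes. In a transition state, checking increases the probability of the next
control state, and multiplies that of each gadget by at least $1-4\theta$. In
$\qrej$ it increases her reward. A play never returns from the gadgets, and
her running rewards are non-negative. Hence $V(h)\ge(1-4\theta)X^\circ(h)$,
and $V(h)\ge X^\circ(h)$ if $h$ is halting.

Under $\sigma$, the rewards she collects before her first check have
expectation at most $X^\circ(h)$. A check is a fault, so one occurs with
probability at most $F(h)$. From then on she collects at most $4$ in
expectation, by~\eqref{eq:bound}. Thus
$X(h)\le X^\circ(h)+4F(h)\le X^\circ(h)+C(h)/L$, and both claims follow.
\end{proof}

Next we replace one round of $\sigma$ by a pure round. The point is that
Player~2 pays $L$ times the rounding error.

\begin{lemma}\label{lem:rounding}
Let $h$ be a non-halting control history. There are an outgoing transition
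$\tau$ with target~$q'$, an output $(\alpha,\beta)$ of~$\tau$, and numbers
$p\in[\kappa,1]$ and $e\ge0$ such that, with $h'=h\tau q'$,
\begin{gather*}
|X(h)-(1-\rho_\tau)\alpha-(1-\rho'_\tau)\beta-\theta X(h')|\le e,\\
V(h)\ge\alpha+\beta+(1+p)\bigl(\theta V(h')-\rho_\tau\alpha-\rho'_\tau\beta\bigr)-e,\\
C(h)\ge(1-\rho'_\tau)\beta+\theta C(h')+Le .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\bar\sigma_2$ be a pure strategy that names, at each history, an option
of highest probability under~$\sigma_2$. At a selection history, the
probability that $\sigma_2$ departs from $\bar\sigma_2$ is at most~$1/2$. It is
also at most the probability of a fault there, whatever Player~1 names.

Let $\tau$ be the choice of $\bar\sigma_2$ at $h$, and let $(\alpha,\beta)$ be
the output that $\bar\sigma_2$ produces after~$h\tau$. Let $\lambda$ be the
probability that $\sigma_2$ does not choose $\tau$ at~$h$. Let $c$ and $p$ be
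the probabilities of checking at $h\tau$ under $\sigma_1$ and $\sigma''_1$,
respectively. Put $f=\sum_gF(h\tau g)$, where $g$ ranges over the gadgets
of~$\tau$, and
\[
\delta=\lambda+c+f,\qquad e=2\delta .
\]
From $h\tau g$, the strategy $\sigma_2$ ever departs from $\bar\sigma_2$ with
probability at most $F(h\tau g)$. The total pair emitted along any play lies
in $[0,1]\times[0,\gamma]$. Coupling the two strategies until the first
departure gives $|\tilde\alpha-\alpha|\le f$ and $|\tilde\beta-\beta|\le f$.

By~\eqref{eq:bound}, $X(h)$ is within $2\lambda$ of $X(h\tau)/2$, and $V(h)$ is
within $2\lambda$ of $V(h\tau)/2$. Expand both by~\eqref{eq:round}. For $X$,
the bracket has absolute value at most~$1$, so replacing the checking
probability $c$ by $0$ changes the value by at most~$c$. In both cases,
replacing $(\tilde\alpha,\tilde\beta)$ by $(\alpha,\beta)$ changes the value by
at most~$2f$. This proves the first two inequalities.

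For the third, let $D=(1-(1+c)\rho'_\tau)\tilde\beta+\theta C(h')$. Each gadget
of $\tau$ is entered from $h\tau$ with probability at least $1/16$, so
\[
\tfrac12C(h\tau)\ge K(c+f)/32+D .
\]
By~\eqref{eq:bound} and~\eqref{eq:cost}, $D\le\gamma+\theta(2+2K)\le K/2$.
Since $\lambda\le1/2$, we get
\[
C(h)\ge K\lambda+(1-\lambda)\bigl(K(c+f)/32+D\bigr)\ge K\delta/64+D .
\]
Finally $D\ge(1-\rho'_\tau)\beta+\theta C(h')-\delta$, and $K/64-1\ge2L$.
\end{proof}

Starting from $h_0=q_0$, repeated use of Lemma~\ref{lem:rounding} gives control
histories $h_0,h_1,\dots$ Let $T$ be the index at which a halting state is
reached, or $T=\infty$ if there is none. Let $\rho_n,\rho'_n,p_n$ be the ratios
and the checking probability of round~$n$. Let
$X_n,C_n,V_n,\alpha_n,\beta_n,e_n$ be the other quantities at $h_n$, \emph{each
multiplied by~$\theta^n$}. They are all non-negative. For $n<T$ we have
\begin{gather}
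|X_n-(1-\rho_n)\alpha_n-(1-\rho'_n)\beta_n-X_{n+1}|\le e_n,\label{eq:X}\\
V_n\ge\alpha_n+\beta_n+(1+p_n)(V_{n+1}-\rho_n\alpha_n-\rho'_n\beta_n)-e_n,\label{eq:V}\\
C_n\ge(1-\rho'_n)\beta_n+C_{n+1}+Le_n.\label{eq:C}
\end{gather}
The payoff constraint says that $X_0=a_0+b_0$ and $C_0=b_0$. Define
\[
a_{n+1}=\rho_na_n,\qquad b_{n+1}=\rho'_nb_n,\qquad E_n=e_0+\dots+e_{n-1}.
\]
A faithful simulation would have $(\alpha_n,\beta_n)=(a_n,b_n)$. By
Lemma~\ref{lem:code}, each of $\alpha_n/a_n$ and $\beta_n/b_n$ is zero or an
integer power of two. We also use repeatedly that $(1+p_n)\rho_n$ and
$(1+p_n)\rho'_n$ are at most $4\theta\le\eta$.

\subsection{Errors in the first coordinate}

An error in the second coordinate has size about~$b_n$, which may be
arbitrarily small compared with~$a_n$. The loss allowed by
Lemma~\ref{lem:crude} is a fraction of $X_n\approx a_n$, and could mask such an
error. In this subsection we bound the loss by a fraction of $X_n-a_n$.

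Let $M$ be the least $n<T$ with $\alpha_n\ne a_n$, and let $M=T$ if there is
none. For finite $n\le M$, put $x_n=X_n-a_n$ and $w_n=V_n-a_n$. For $n<M$,
inequalities~\eqref{eq:X} and~\eqref{eq:V} become
\begin{gather}
|x_n-(1-\rho'_n)\beta_n-x_{n+1}|\le e_n,\label{eq:x}\\
w_n\ge\beta_n+(1+p_n)(w_{n+1}-\rho'_n\beta_n)-e_n.\label{eq:w}
\end{gather}
By~\eqref{eq:C} and~\eqref{eq:x}, $x_{n+1}-C_{n+1}\ge x_n-C_n+(L-1)e_n$. Since
$x_0=C_0$, it follows that
\begin{equation}\label{eq:inv}
x_n\ge C_n+(L-1)E_n\ge0\qquad\text{for all finite }n\le M .
\end{equation}

\begin{lemma}\label{lem:first}
If $M<T$ and $x_M<a_M/4$, then $w_M\ge x_M+\kappa a_M/4$.
\end{lemma}

\begin{proof}
Write $a=a_M$. We have $X_M<5a/4$. By~\eqref{eq:C} and~\eqref{eq:inv},
$e_M\le C_M/L\le x_M/L\le\kappa a/64$. By~\eqref{eq:X},
$(1-2\theta)\alpha_M\le X_M+e_M$, so $\alpha_M<2a$. Since $\alpha_M\ne a$, this
forces $\alpha_M\le a/2$. Now~\eqref{eq:X}, \eqref{eq:C} and~\eqref{eq:inv} give
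\[
X_{M+1}-C_{M+1}\ge X_M-C_M-\alpha_M\ge a/2 .
\]
In particular $X_{M+1}\ge a/2$ and $C_{M+1}\le X_{M+1}$. Lemma~\ref{lem:crude}
then yields $V_{M+1}\ge(1-\eta)X_{M+1}$. Using~\eqref{eq:V} and
then~\eqref{eq:X},
\begin{align*}
V_M&\ge(1-\eta)\bigl(\alpha_M+\beta_M+(1+\kappa)X_{M+1}\bigr)-e_M\\
&\ge(1-\eta)(X_M-e_M+\kappa a/2)-e_M\\
&\ge X_M+\kappa a\Bigl(\frac7{16}-\frac5{32}-\frac1{32}\Bigr)
 =X_M+\frac{\kappa a}4.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:second}
For all finite $n\le M$, we have $w_n\ge(1-\eta)x_n$.
\end{lemma}

\begin{proof}
Let $\xi_n=\max(0,(1-\eta)x_n-w_n)$. For $n<M$, apply~\eqref{eq:w},
then~\eqref{eq:x} and the bound $x_{n+1}\ge(L-1)e_n$ from~\eqref{eq:inv}:
\begin{align*}
w_n&\ge(1-\eta)\bigl(\beta_n+(1+\kappa)x_{n+1}\bigr)-e_n-2\xi_{n+1}\\
&\ge(1-\eta)x_n+\bigl(\kappa(1-\eta)(L-1)-2\bigr)e_n-2\xi_{n+1}.
\end{align*}
The coefficient of $e_n$ is positive, as $\kappa(L-1)\ge15$. Hence
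$\xi_n\le2\xi_{n+1}$.

Suppose that $M=\infty$. Since $w_n\ge-a_n$, we have
$\xi_n\le X_n\le2\theta^n$. Thus $\xi_n\le2^{k+1}\theta^{n+k}$ for every~$k$,
and $\xi_n=0$.

Suppose now that $M$ is finite. It suffices to show that $\xi_M=0$. Recall that
$C_M\le x_M$.
\begin{itemize}
\item If $M=T$, Lemma~\ref{lem:crude} gives $w_M\ge(1-1/L)x_M$.
\item If $M<T$ and $x_M<a_M/4$, Lemma~\ref{lem:first} gives $w_M\ge x_M$.
\item If $M<T$ and $x_M\ge a_M/4$, then $X_M\le5x_M$, and
  Lemma~\ref{lem:crude} gives $w_M\ge(1-20\theta-1/L)x_M$.
\end{itemize}
In all three cases $w_M\ge(1-\eta)x_M$.
\end{proof}

\subsection{Proof of the undecidability result}

We can now show that the first error of the simulation makes the deviation
profitable.

\begin{proposition}\label{prop:sound}
We have $V_0>X_0$.
\end{proposition}

\begin{proof}
Let $N$ be the least $n<T$ with $(\alpha_n,\beta_n)\ne(a_n,b_n)$, and let $N=T$
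if there is none. Then $N\le M$. By Lemma~\ref{lem:code} and induction, for
every finite $n\le N$ the history $h_n$ follows the first $n$ steps of the run
of $\calM$ on~$m$, and $\theta^{-n}(a_n,b_n)$ is the code of the valuation
reached. This run is finite, so $N$ is finite, and $b_N\le a_N/8$.

Summing~\eqref{eq:C} and~\eqref{eq:x} over $n<N$ gives
\[
C_N\le b_N-LE_N\qquad\text{and}\qquad|x_N-b_N|\le E_N .
\]
Hence $E_N\le\kappa b_N/16$. If $N<T$, then $C_N\ge Le_N$, so we even have
$E_{N+1}\le\kappa b_N/16$. We claim that
\begin{equation}\label{eq:claim}
w_N>b_N+E_N .
\end{equation}
\begin{itemize}
\item Suppose that $N=T$. Then $h_N$ ends in $\qrej$ with both counters zero,
  so $(a_N,b_N)=\theta^N(1,\gamma)$. The extra reward for checking gives
  $w_N\ge b_N+\kappa a_N/2>b_N+E_N$.
\item Suppose that $N=M<T$. Then $x_N<2b_N\le a_N/4$, and
  Lemma~\ref{lem:first} gives $w_N\ge b_N-E_N+\kappa a_N/4>b_N+E_N$.
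\item Suppose that $N<M$. Then $\beta_N\ne b_N$. By~\eqref{eq:C},
  $(1-2\theta)\beta_N\le C_N\le b_N$, which forces $\beta_N\le b_N/2$.
  By~\eqref{eq:x}, $x_{N+1}\ge b_N-\beta_N-E_{N+1}$. Now~\eqref{eq:w} and
  Lemma~\ref{lem:second} give
  \begin{align*}
  w_N&\ge(1-\eta)\bigl(\beta_N+(1+\kappa)x_{N+1}\bigr)-e_N\\
  &\ge(1-\eta)(1+\kappa/2)\,b_N-3E_{N+1}\\
  &\ge b_N+5\kappa b_N/16-3E_{N+1}\ >\ b_N+E_{N+1}.
  \end{align*}
\end{itemize}
This proves~\eqref{eq:claim}. For $n<N$, inequality~\eqref{eq:w} reads
\[
w_n-b_n\ge(1+p_n)(w_{n+1}-b_{n+1})-e_n .
\]
So $w_{n+1}-b_{n+1}>E_{n+1}$ implies $w_n-b_n>E_n$. By downward induction
$w_0>b_0$, that is, $V_0>a_0+b_0=X_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:running}, the game $\calG$ can be made simple. Items~1
and~2 are Proposition~\ref{prop:honest}. Let $m\in\Rej$, and let $\sigma$ have
payoff~$v_m$. By Proposition~\ref{prop:sound}, every strategy within distance
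$\epsilon$ of $\sigma'_1$ strictly improves the payoff of Player~1. This proves
item~3.
\end{proof}

\begin{corollary}\label{cor:main}
Consider simple two-player games with invisible actions.
\begin{enumerate}
\item For every $\epsilon\in[0,1)$, there is such a game in which it is
  undecidable whether a given rational vector is the payoff of an equilibrium
  under $\epsilon$-imprecise deviations. This remains so if the equilibrium is
  required to be pure, finite-memory, or both.
\item Given such a game and the rational payoff $v$ of some profile, let
  $\epsilon^*\in[0,1]$ be the infimum of the $\epsilon$ for which $v$ is the
  payoff of an equilibrium under $\epsilon$-imprecise deviations. For every
  $\delta<1/2$, no algorithm approximates $\epsilon^*$ with error at
  most~$\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm for any of the problems of item~1 would separate $\Acc$
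from~$\Rej$. For item~2, apply Theorem~\ref{thm:main} with a rational
$\epsilon\in(2\delta,1)$. Then $\epsilon^*=0$ for $m\in\Acc$, and
$\epsilon^*\ge\epsilon$ for $m\in\Rej$.
\end{proof}

\begin{remark}
The error $1/2$ in item~2 is achieved by always answering~$1/2$. The number of
players in item~1 is optimal as well. With one player, whether a strategy is
an equilibrium depends only on its payoff. In a stopping game, her least and
greatest payoffs are attained by stationary strategies, and by continuity so
is every payoff in between. For $\epsilon>0$, Theorem~\ref{thm:bms} therefore
decides the problem for simple one-player games. For $\epsilon=0$ it suffices
to compute her greatest payoff.
\end{remark}

\section{Visible actions and approximate constraints}\label{sec:ext}

\subsection{Visible actions}\label{sec:visible}

The proof above needs Player~2 not to see the checks of Player~1. When actions
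are visible, we replace checking by quitting the game, and we spread this task
over four players.

\begin{theorem}\label{thm:visible}
For every $\epsilon\in[0,1)$, there are a simple six-player game with visible
actions and a computable sequence $(v_m)_{m\in\mathbb N}$ of rational vectors
that satisfy items~2 and~3 of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
There are two \emph{selectors}, who act in selection states as Players~1 and~2
did, and four \emph{inspectors} $I_0,I_1,J_0,J_1$. Every state now records the
parity $j$ of the current round, which is initially~$0$. Gadget states also
record the transition from which the gadget was entered. We modify the game of
Section~\ref{sec:game} as follows; the running rewards listed here are the only
ones.
\begin{itemize}
\item Each fault pays $-1$ to both selectors.
\item In every control state of parity $j$, the inspectors $I_j$ and $J_j$
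  choose between \emph{stay} and \emph{quit}. If one of them quits, the move
  is a fault and the game stops with no other reward.
\item A transition state offers no choice. It moves to its target, switching
  the parity, with probability~$2\theta$, and to each of its gadgets with
  probability~$1/8$.
\item Emitting $(\alpha,\beta)$ in a gadget of $\tau$ at parity $j$ pays
  $16\rho_\tau\alpha$ to $I_j$ and $-16\alpha$ to $I_{1-j}$. It also pays
  $16\rho'_\tau\beta$ to $J_j$ and $-16\beta$ to $J_{1-j}$.
\item If nobody quits, $\qacc$ at parity $j$ pays $-1$ to $I_{1-j}$ and
  $-\gamma$ to $J_{1-j}$. Every move in $\qrej$ is a fault.
\end{itemize}
The vector $v_m$ assigns $-a_0$ to $I_1$, $-b_0$ to $J_1$, and $0$ to all other
players. We call its entries the players' \emph{targets}.

Consider a profile under which faults have probability~$0$. At all histories
of positive probability, the selectors choose the same option
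deterministically, since they randomize independently. The inspectors stay.
The profile thus determines a single sequence of control histories $h_n$,
which is infinite or ends in $\qacc$ at some index~$T$. It also determines
ratios $\rho_n,\rho'_n$ and outputs $(\alpha_n,\beta_n)$, which we again
multiply by~$\theta^n$. If $T$ is finite, put
$(\alpha_T,\beta_T)=\theta^T(1,\gamma)$ and $\rho_T=\rho'_T=0$. Define $a_n$ and
$b_n$ as before.

We discuss $I_0$ and $I_1$; the same statements hold for $J_0$ and $J_1$ with
$\beta,b,\rho'$ in place of $\alpha,a,\rho$. Round $n$ contributes
$\rho_n\alpha_n$ to the payoff of $I_{n\bmod2}$, and $-\alpha_n$ to that of the
other. An inspector who deviates by quitting at $h_n$ keeps exactly the
contributions of the earlier rounds. For $n=0$ she gets her target. If $n\ge1$
and $\alpha_k=a_k$ for all $k<n-1$, the sum telescopes, and she gets
\begin{equation}\label{eq:quit}
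\text{her target}+(a_{n-1}-\alpha_{n-1}).
\end{equation}
As long as she stays, the history is one that the profile prescribes. So each
of her strategies amounts to a distribution over the round in which she quits,
including never.

Let $m\in\Acc$. The honest profile, with inspectors who always stay, has no
fault. By the same telescoping its payoff is~$v_m$. The selectors get their
greatest possible payoff, and by~\eqref{eq:quit} no inspector gains by
quitting. So it is a pure finite-memory Nash equilibrium.

Let $m\in\Rej$, and consider a profile with payoff~$v_m$. Faults have
probability~$0$, so the histories $h_n$ avoid~$\qrej$. By Lemma~\ref{lem:code},
there is then a least $N<T$ with $(\alpha_N,\beta_N)\ne(a_N,b_N)$. By symmetry
assume that $\alpha_N\ne a_N$. Adding the payoffs of $I_0$ and $I_1$ gives
$\sum_n(1-\rho_n)\alpha_n=a_0$, hence $\sum_{n\ge N}(1-\rho_n)\alpha_n=a_N$. As
$\alpha_N/a_N$ is zero or a power of two, it follows that
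\[
\alpha_N\le a_N/2\qquad\text{and}\qquad
\sum_{n\ge N}\rho_n\alpha_n\le4\theta a_N .
\]
Let $I_{(N+1)\bmod2}$ deviate by staying until $h_{N+1}$ and quitting there.
By~\eqref{eq:quit}, quitting earlier gives her exactly her target, and quitting
at $h_{N+1}$ gives her at least $a_N/2$ more. Quitting later, or never, gives
her at most $4\theta a_N$ less than her target, since this bounds the positive
contributions that she forgoes. Any strategy within distance $\epsilon$ of the
deviation makes each intended choice with probability at least~$\kappa$. It
therefore gains at least $\kappa^{N+1}(\kappa/2-4\theta)a_N>0$. So the profile
is not an equilibrium under $\epsilon$-imprecise deviations.
\end{proof}

\subsection{Approximating equilibrium payoffs}

So far the payoff was prescribed exactly. We finally let additional players
enforce this constraint, which turns it into a constant gap.

\begin{theorem}\label{thm:approx}
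Fix $\epsilon\in[0,1)$. Consider simple games with six players and invisible
actions, or with fourteen players and visible actions, in which one player is
distinguished. In either class, no algorithm separates the following cases:
\begin{itemize}
\item she wins almost surely in some pure finite-memory Nash equilibrium;
\item she wins with probability at most $\epsilon$ in every equilibrium under
  $\epsilon$-imprecise deviations.
\end{itemize}
In particular, the supremum of her payoffs over the latter equilibria cannot be
approximated within any constant smaller than $(1-\epsilon)/2$.
\end{theorem}

\begin{proof}
Let $\calG$ and $v=v_m$ be given by Theorem~\ref{thm:main} or
Theorem~\ref{thm:visible}, with $k=2$ or $k=6$ players. We add $k+1$
\emph{auditors} and the distinguished player, who has no choices. This makes
$2k+2$ players. Before $\calG$ starts, the auditors choose in turn whether to
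\emph{enter} or to \emph{leave}. If one leaves, the game ends with reward $0$
for everybody. If all enter, $\calG$ is played. In its final states the
distinguished player gets~$1$, and the auditors get
\[
\phi_1-v(1),\quad\dots,\quad\phi_k-v(k),\quad
\sum_{i=1}^k\bigl(v(i)-\phi_i\bigr),
\]
where $v(i)$ is the entry of $v$ for player~$i$. Rewards are then turned into
rewards in $\{0,1\}$ as in Section~\ref{sec:running}, with the identity as the
affine function for the distinguished player.

If $m\in\Acc$, let all auditors enter, and play the Nash equilibrium of $\calG$
with payoff~$v$. Each auditor gets $0$ whatever she does. So this is a Nash
equilibrium, and the distinguished player wins almost surely.

Let $m\in\Rej$, and suppose that some equilibrium under $\epsilon$-imprecise
deviations reaches $\calG$ with probability $P>\epsilon$. Only one history leads
to~$\calG$, and the payoffs of the original players are $P$ times their payoffs
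in~$\calG$, also when they deviate. The profile played in $\calG$ is therefore
an equilibrium under $\epsilon$-imprecise deviations, so its payoff is not~$v$.
The expected rewards of the auditors in $\calG$ then sum to zero and are not all
zero. Hence one of them is negative. That auditor enters with probability at
least $P>\epsilon$, and her payoff strictly decreases with this probability.
Every strategy within distance $\epsilon$ of leaving enters with probability at
most~$\epsilon$, and is thus strictly better for her. This is a contradiction.
\end{proof}

\begin{remark}
All our games deter randomization by making two players name the same option
simultaneously. The proofs therefore do not apply to turn-based games. We also
leave open whether Theorems~\ref{thm:visible} and~\ref{thm:approx} hold with two
players.
\end{remark}

\begin{thebibliography}{10}

\bibitem{ABCT25}
A.~Asadi, L.~Brice, K.~Chatterjee \& K.~S.~Thejaswini (2025):
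\emph{$\epsilon$-Stationary Nash Equilibria in Multi-player Stochastic Graph
Games}. arXiv:2508.15356.

\bibitem{BMS14}
P.~Bouyer, N.~Markey \& D.~Stan (2014):
\emph{Mixed Nash Equilibria in Concurrent Terminal-Reward Games}.
In: Proc.\ FSTTCS'14, LIPIcs~29, pp.~351--363.

\bibitem{BMS16}
P.~Bouyer, N.~Markey \& D.~Stan (2016):
\emph{Stochastic Equilibria under Imprecise Deviations in Terminal-Reward
Concurrent Games}. In: Proc.\ GandALF'16, EPTCS. arXiv:1609.04089.

\bibitem{BBFK06}
T.~Br\'azdil, V.~Bro\v{z}ek, V.~Forejt \& A.~Ku\v{c}era (2006):
\emph{Stochastic Games with Branching-Time Winning Objectives}.
In: Proc.\ LICS'06, pp.~349--358.

\bibitem{BHT26}
L.~Brice, T.~A.~Henzinger \& K.~S.~Thejaswini (2026):
\emph{Algorithms for Equilibria in Concurrent Stopping Games}.
arXiv:2607.24219.

\bibitem{HS20}
K.~A.~Hansen \& S.~C.~S{\o}lvsten (2020):
\emph{$\exists\mathbb{R}$-Completeness of Stationary Nash Equilibria in Perfect
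Information Stochastic Games}. In: Proc.\ MFCS'20. arXiv:2006.08314.

\bibitem{minsky67}
M.~L.~Minsky (1967):
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem{nash50}
J.~F.~Nash (1950):
\emph{Equilibrium Points in $n$-Person Games}.
Proc.\ National Academy of Sciences 36(1), pp.~48--49.

\bibitem{rogers67}
H.~Rogers, Jr.\ (1967):
\emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

\bibitem{UW11}
M.~Ummels \& D.~Wojtczak (2011):
\emph{The Complexity of Nash Equilibria in Stochastic Multiplayer Games}.
Logical Methods in Computer Science 7(3:20).

\end{thebibliography}

\end{document}
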